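# THE LARGEST SAFE INNER TOLERANCE FOR INEXACT INVERSE SUBSPACE ITERATION AND ITS DEPENDENCE ON THE BLOCK SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In inexact inverse subspace iteration, the inner solver is stopped when its residual is at most $\delta$ times the eigenvalue residual. We ask for the largest $\delta$ that guarantees local convergence for every solver obeying this test. With the Frobenius norm, the threshold has an explicit formula for every nonsingular matrix whose $p$ smallest eigenvalues are separated in modulus from the rest. With the spectral norm, the threshold can be smaller, and we determine by how much. For block size $p$, the worst loss is exactly $\sqrt p$ over all such matrices, and is of order $\log p$ over normal or Hermitian positive definite ones. In the last two classes, the worst loss over all block sizes is asymptotic to $\sqrt{\frac12\ln(1/g)}$ as the relative gap $g$ tends to zero. A logarithmic convergence condition, with a rate, is also proved for nonnormal matrices under a norm condition. The logarithmic loss is realized by tuned block-GMRES with a specially constructed preconditioner.

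**Key words.** Inverse subspace iteration, stopping criterion, non-Hermitian matrices, tuned preconditioner, triangular truncation.

**AMS subject classifications.** 65F10, 65F15, 15A60

## 1. Introduction

Inverse subspace iteration approximates the invariant subspace of $A\in\mathbb C^{n\times n}$ that belongs to its $p$ eigenvalues of smallest modulus. Each step solves $AY_i=X_i$ and orthonormalizes $Y_i$. Robbé, Sadkane and Spence [19] accept an approximate solution when

$$\|X_i-AY_i\|\le\delta\|R_i\|,\qquad R_i=AX_i-X_i(X_i^*AX_i),\tag{1.1}$$

where the norm is the spectral norm. Under a norm condition on $A$, they prove local convergence for sufficiently small $\delta$. They also show that a tuned preconditioner then keeps the number of inner iterations bounded.

Our first aim is to find how large $\delta$ may be. Write $\delta_2$ for the threshold of (1.1), and $\delta_F$ for the threshold when both norms are Frobenius norms. We give a formula for $\delta_F$. For Hermitian positive definite $A$ it reads $\delta_F=1/\lambda_p$, whatever the gap and the block size.

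Our second and main aim is to decide whether (1.1) itself admits such a universal constant. It does when $p=1$, since the two norms then agree. For blocks it does not, because the solver can steer the errors of different columns so that they reinforce each other. With $g=1-|\lambda_p/\lambda_{p+1}|>0$, the results are as follows.

| Class of matrices | Supremum of $\delta_F/\delta_2$ |
|---|---|
| Arbitrary, block size $p$ | $\sqrt p$ |
| Normal, block size $p$, any gap | between $\pi^{-1}\ln p$ and $8\log_2(2p)$ |
| Normal, gap $g\to0$, any block size | $(1+o(1))\sqrt{\frac12\ln(1/g)}$ |

The last two rows are also valid for the smaller class of Hermitian positive definite matrices. For that class, the estimate in [19] guarantees convergence when $\delta<g/((1-g)(\lambda_n-\lambda_1))$. We show that $\delta\le1/(5\lambda_p)$ suffices for every $p$ and every $g\ge10^{-15}$. All statements are local, and concern the worst errors that pass the test.

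Inexact iterations with one vector are analysed in [4, 9, 20]. Block methods and their inner costs are treated in [7, 19, 21, 22]. Knyazev and Neymeyr [13] obtain sharp estimates for definite problems under a gap-independent accuracy condition. That condition bounds the error of each vector in the energy norm, which (1.1) does not. The noisy power method [10] and its accelerated version [1] are analysed with error bounds proportional to the gap. Errors proportional to the residual occur in the filtered iteration of [14].

Several of our tools come from other fields. The formula for $\delta_F$ is a stability radius in the sense of [11], and peak-to-peak gains are used for time-varying perturbations in [12]. Bounding $\delta_2$ from below is a problem of discrete maximal regularity [5], a property that typically fails in supremum norms [3]. We combine dilation with analyticity, as in [17], and use a square function of the type studied in [18]. The examples with logarithmic loss rest on triangular truncation [2, 15].

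Section 2 reduces the algorithm to a linear recurrence. Section 3 computes $\delta_F$ and proves the first row of the table. Section 4 contains the main results: the dependence on $p$ in Section 4.1, its realization by tuned block-GMRES in Section 4.2, and the dependence on $g$ in Section 4.3. Section 5 gives two examples.

The earlier analyses of (1.1) give sufficient conditions on $\delta$, whereas ours come with matching counterexamples. To our knowledge, the effect of the block size on the threshold has not been considered before.

## 2. Inexact inverse subspace iteration

We write $\|\cdot\|=\|\cdot\|_2$ for the spectral norm, and let $\nu$ stand for $2$ or $F$.

**Algorithm 1.** *Choose $\delta>0$ and $X_0\in\mathbb C^{n\times p}$ with orthonormal columns. For $i=0,1,\dots$*

1. *form $R_i=(I-X_iX_i^*)AX_i$;*
2. *take any $Y_i$ with $\|X_i-AY_i\|_\nu\le\delta\|R_i\|_\nu$;*
3. *let $X_{i+1}$ be an orthonormal basis of the range of $Y_i$.*

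Throughout, the eigenvalues of $A$ satisfy

$$0<|\lambda_1|\le\dots\le|\lambda_p|<|\lambda_{p+1}|\le\dots\le|\lambda_n|.\tag{2.1}$$

Put $\rho=|\lambda_p/\lambda_{p+1}|$ and $g=1-\rho$. Let $\mathcal V_1$ be the invariant subspace for $\lambda_1,\dots,\lambda_p$, and let $\mathcal X_i$ be the range of $X_i$.

We call $\delta$ *safe* if $\mathcal V_1$ has a neighbourhood such that, for every $\mathcal X_0$ in it and all choices in step 2, each $Y_i$ has full rank and $\mathcal X_i\to\mathcal V_1$. The neighbourhood may depend on $A$ and $\delta$. The supremum of the safe values is denoted by $\delta_\nu=\delta_\nu(A)$.

### 2.1. Notation and preliminaries

After a unitary similarity,

$$A=\begin{pmatrix}L&T_{12}\\0&T\end{pmatrix},$$

where $L\in\mathbb C^{p\times p}$ has the eigenvalues $\lambda_1,\dots,\lambda_p$. A subspace near $\mathcal V_1$ is the *graph* of a small matrix $Z$, that is, the range of $\binom IZ$. We write $Z_i$ for the matrix whose graph is $\mathcal X_i$. Define

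$$\mathcal SZ=TZ-ZL,\qquad \mathcal KZ=T^{-1}ZL,\qquad \mathcal G_m=\mathcal K^{m+1}\mathcal S\quad(m\ge0).$$

The maps $\mathcal S$ and $\mathcal K$ are invertible and commute, and $\mathcal K$ has spectral radius $\rho$.

**Proposition 2.1.** *Let $0<\delta'<\delta<\delta''$. There is an $\epsilon>0$ such that the following holds when the current subspace is the graph of $Z$ and $\|Z\|<\epsilon$.*

1. *Every step of Algorithm 1 leads to the graph of $\mathcal K(Z+D)$ for some $D$ with $\|D\|_\nu\le\delta''\|\mathcal SZ\|_\nu$.*
2. *If $\|D\|_\nu\le\delta'\|\mathcal SZ\|_\nu$, then some step of Algorithm 1 leads to the graph of $\mathcal K(Z+D)$.*

*Proof.* By unitary invariance we may take $X=\binom IZC$, where $C=(I+Z^*Z)^{-1/2}=I+O(\|Z\|^2)$. The columns of $X_\perp=\binom{-Z^*}I(I+ZZ^*)^{-1/2}$ are an orthonormal basis of the complement, and

$$X_\perp^*AX=(I+ZZ^*)^{-1/2}(\mathcal SZ-ZT_{12}Z)C.$$

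Since $\mathcal S$ is invertible, $\|R\|_\nu=(1+O(\|Z\|))\|\mathcal SZ\|_\nu$.

1) Let $X-AY=\binom{\Delta_1}{\Delta_2}=O(\|Z\|)$. The columns of $AY$ span the graph of

$$W=(ZC-\Delta_2)(C-\Delta_1)^{-1}=Z-\Delta_2+O(\|Z\|^2).$$

Hence those of $Y$ span the graph of $T^{-1}W(I-T_{12}T^{-1}W)^{-1}L$. This equals $\mathcal K(Z+D)$ with $D=-\Delta_2+O(\|Z\|^2)$.

2) Put $Z^+=\mathcal K(Z+D)$. The matrix $A$ maps the graph of $Z^+$ onto the graph of

$$W=TZ^+(L+T_{12}Z^+)^{-1}=Z+D+O(\|Z\|^2).$$

For $Y=A^{-1}\binom IWC$ we get $\|X-AY\|_\nu\le\|D\|_\nu+O(\|Z\|^2)$, so $Y$ passes the test. □

In terms of $r_i=\mathcal SZ_i$, the relation $Z_{i+1}=\mathcal K(Z_i+D_i)$ becomes

$$r_{i+1}=\mathcal Kr_i+\mathcal G_0D_i,\tag{2.2}$$

whose solution is

$$r_i=\mathcal K^ir_0+y_i,\qquad y_i=\sum_{m=0}^{i-1}\mathcal G_mD_{i-1-m}.\tag{2.3}$$

This gives one criterion for safety and one for its failure.

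**Proposition 2.2.**

1. *Let $\rho<\theta<1$ and $1\le q\le\infty$. Suppose that, for all $N$ and all $D_0,\dots,D_{N-1}$,*
$$\big\|(\theta^{-i}\|y_i\|_\nu)_{i\le N}\big\|_{\ell^q}\le\Gamma\,\big\|(\theta^{-i}\|D_i\|_\nu)_{i<N}\big\|_{\ell^q}.$$
*Then every $\delta<1/\Gamma$ is safe, and $\|Z_i\|\le C_1\theta^i\|Z_0\|$ for some constant $C_1$ and all small $Z_0$.*
2. *If (2.2) has a solution with $\|r_i\|_\nu$ constant and positive, and with $\|D_i\|_\nu\le\delta'\|r_i\|_\nu$ for all $i$, then $\delta_\nu\le\delta'$. In particular, if $V$ is unitary and commutes with $L$, then*
$$\delta_\nu\le\frac{\|TZVL^{-1}-Z\|_\nu}{\|TZ-ZL\|_\nu}\qquad\text{for all }Z\ne0.\tag{2.4}$$

*Proof.* 1) Choose $\delta''\in(\delta,1/\Gamma)$, and suppose that $\|Z_i\|<\epsilon$ for $i<N$. Let $x$ be the $\ell^q$ norm of $(\theta^{-i}\|r_i\|_\nu)_{i\le N}$. Proposition 2.1 and (2.3) give

$$x\le C_0\|r_0\|_\nu+\Gamma\delta''x,$$

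where $C_0$ is independent of $N$ because $\theta>\rho$. Hence $\|Z_N\|\le C_1\theta^N\|Z_0\|$, with $C_1\ge1$ independent of $N$. If $\|Z_0\|<\epsilon/C_1$, the argument continues by induction.

2) Let $\delta>\delta'$. By Proposition 2.1, for every small $t>0$ the graphs of $t\mathcal S^{-1}r_i$ form a run of Algorithm 1. This run does not converge to $\mathcal V_1$. For (2.4), take $Z_i=ZV^i$ and $D_i=(TZVL^{-1}-Z)V^i$. □

## 3. Convergence analysis for the Frobenius test

The first theorem needs no assumption beyond (2.1).

**Theorem 3.1.** *The threshold of the Frobenius test is*

$$\delta_F=\min_{|z|=1}\ \min_{Z\ne0}\frac{\|zTZL^{-1}-Z\|_F}{\|TZ-ZL\|_F}.\tag{3.1}$$

*Proof.* Taking $V=zI$ in (2.4) shows that $\delta_F$ is at most the right-hand side. The reciprocal of the right-hand side is $\max_{|z|=1}\|\mathcal G(z)\|$, where

$$\mathcal G(z)=\mathcal S(z\mathcal K^{-1}-I)^{-1}=\sum_{m\ge0}z^{-m-1}\mathcal G_m$$

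and the operator norm is induced by the Frobenius norm. By Parseval's identity, part 1 of Proposition 2.2 applies with $q=2$ and $\Gamma=\max_{|z|=\theta}\|\mathcal G(z)\|$. Now let $\theta\uparrow1$. □

**Corollary 3.2.** *If $L$ and $T$ are normal, then*

$$\delta_2\le\delta_F=\min_{k\le p<j}\frac{|\lambda_j|-|\lambda_k|}{|\lambda_k|\,|\lambda_j-\lambda_k|}.\tag{3.2}$$

*In particular, $\delta_F=1/\lambda_p$ when $A$ is Hermitian positive definite.*

*Proof.* We may take $L$ and $T$ diagonal. Both maps in (3.1) then act entrywise, so the minimum is attained at a matrix $Z$ with one nonzero entry. For this $Z$, the quotient in (2.4) is the same in both norms. □

### 3.1. Comparison with the spectral test

For general matrices, the elementary comparison of the two norms cannot be improved.

**Theorem 3.3.** *For block size $p$, the supremum of $\delta_F/\delta_2$ over all matrices satisfying (2.1) is $\sqrt p$.*

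*Proof.* A step that passes the spectral test with $\delta$ passes the Frobenius test with $\sqrt p\,\delta$. Hence $\delta_F\le\sqrt p\,\delta_2$.

For the converse, fix $c>0$ and distinct numbers $z_1,\dots,z_p$ of modulus one. Define $B$, of order $p+1$, by

$$Be_0=\tfrac12e_0,\qquad B(e_k+ce_0)=z_k(e_k+ce_0)\quad(1\le k\le p).$$

Take $L=I_p$ and $T^{-1}=\xi B$ with $0<\xi<1$. Then $\mathcal G(z)$ is left multiplication by

$$G(z)=(T-I)(zT-I)^{-1}=\sum_{k=1}^p\frac{1-\xi z_k}{z-\xi z_k}(e_k+ce_0)e_k^*+O(1),$$

uniformly on $|z|=1$ as $\xi\uparrow1$. For each $z$, all terms of the sum except at most one are $O(1)$. Therefore

$$1/\delta_F\le\frac{2\sqrt{1+c^2}}{1-\xi}+O(1).$$

Let $V=\operatorname{diag}(z_k)$, and let $Z$ solve $TZV-Z=(e_1\ \cdots\ e_p)$. The right-hand side has spectral norm one, and column $k$ of $(T-I)Z$ is $G(z_k)e_k$. Using (2.4) and the row of index zero, we obtain

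$$1/\delta_2\ge\frac{c}{1-\xi}\Big(\sum_k|1-z_k|^2\Big)^{1/2}-O(1).$$

Let first $\xi\uparrow1$, and then $c\to\infty$ and $z_k\to-1$. □

## 4. Convergence analysis for the spectral test

### 4.1. Dependence on the block size

We work in Schatten norms $\|\cdot\|_{S_q}$ with $q$ close to $\log_2p$, because these are within a constant factor of the spectral norm. For a sequence $f=(f_i)_{i\in\mathbb Z}$ of matrices of equal size, put

$$|||f|||_q=\Big(\sum_i\|f_i\|_{S_q}^q\Big)^{1/q},\qquad (Hf)_i=\sum_{l\ne i}\frac{f_l}{i-l}.$$

Two lemmas are needed. The first uses a classical doubling argument; see [8] for operators and [16] for scalar sequences. We include the proof to obtain the constant.

**Lemma 4.1.** *For $q=2,4,8,\dots$ and finitely supported $f$,*

$$|||Hf|||_q\le h_q|||f|||_q,\qquad h_q=\pi\cot\frac{\pi}{2q}<2q.$$

*Proof.* The case $q=2$ is Hilbert's inequality, applied to each entry. Define $(H_2f)_i=\sum_{l\ne i}f_l/(i-l)^2$. This operator has norm at most $\pi^2/3$ for every $q$. For distinct $i,l,m$,

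$$\frac1{(i-l)(i-m)}=\frac1{(i-l)(l-m)}+\frac1{(i-m)(m-l)}.$$

Multiply by $f_l^*f_m$, sum, and account for the terms with equal indices. With products taken termwise, the result is

$$(Hf)^*Hf=H\big(f^*Hf+(Hf)^*f\big)+H_2(f^*f)+(H_2f)^*f+f^*H_2f.$$

Suppose the lemma holds for $q$. Let $|||f|||_{2q}=1$ and $x=|||Hf|||_{2q}$. Hölder's inequality gives $x^2\le2h_qx+\pi^2$, and so $x\le h_q+(h_q^2+\pi^2)^{1/2}=h_{2q}$. □

**Lemma 4.2.** *Let $a$ and $b$ be square matrices of norm at most one, and let $q$ be as in Lemma 4.1. Given $D_0,\dots,D_N$, define for $0\le i\le N$*

$$w_i=\sum_{l<i}\frac{a^{i-l}D_l\,b^{i-l}}{i-l}+\sum_{l>i}\frac{(a^*)^{l-i}D_l\,(b^*)^{l-i}}{i-l}.\tag{4.1}$$

*Then $|||w|||_q\le h_q|||D|||_q$.*

*Proof.* By Egerváry's dilation theorem [6], there are unitary matrices $U,V$ and isometries $E_1,E_2$ with $a^m=E_1^*U^mE_1$ and $b^m=E_2^*V^mE_2$ for $0\le m\le N$. Put $f_l=U^{-l}E_1D_lE_2^*V^{-l}$ for $0\le l\le N$, and $f_l=0$ otherwise. Then $|||f|||_q=|||D|||_q$ and $w_i=E_1^*U^i(Hf)_iV^iE_2$. Apply Lemma 4.1. □

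The next theorem assumes $\|T^{-1}\|\|L\|<1$, which is analogous to the norm condition in [19, Theorem 3.1]. It bounds the threshold from below by the distance through which $A^{-1}$ can be shifted before this condition is lost.

**Theorem 4.3.** *Assume $\beta=\|T^{-1}\|\|L\|<1$. Let $\sigma>0$ be such that, for all complex $s$ with $|s|<\sigma$, the matrix $L^{-1}-sI$ is nonsingular and*

$$\|T^{-1}-sI\|\,\|(L^{-1}-sI)^{-1}\|\le1.\tag{4.2}$$

*If $\kappa=4\delta\log_2(2p)/\sigma<1$, then $\delta$ is safe for the spectral test. For starts close enough to $\mathcal V_1$,*

$$\sin\angle(\mathcal X_i,\mathcal V_1)=O(\theta^i),\qquad\theta=\frac{\beta+\kappa}{1+\beta\kappa}.$$

Such a $\sigma$ always exists, by continuity. Since $1-\theta\ge\frac12(1-\kappa)(1-\beta)$, the inexact iteration retains a fixed fraction of $1-\beta$.

*Proof.* For $|s|<\sigma$ define

$$\mathcal K_sD=(T^{-1}-sI)\,D\,(L^{-1}-sI)^{-1}.$$

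These maps commute and depend holomorphically on $s$. Also $\mathcal K_0=\mathcal K$, and the derivative at zero maps $D$ to $-DL+T^{-1}DL^2=-\mathcal G_0D$. Consequently

$$\frac{d}{ds}\mathcal K_s^m\Big|_{s=0}=-m\,\mathcal G_{m-1}.\tag{4.3}$$

For unit vectors $u,v,u',v'$, the function $u^*(T^{-1}-sI)v\cdot u'^*(L^{-1}-sI)^{-1}v'$ has modulus at most one on $|s|<\sigma$, and at most $\beta$ at the origin. By the Schwarz–Pick lemma, its modulus is at most $\theta$ on $|s|=\kappa\sigma$. So the product in (4.2) is at most $\theta$ on that circle. After moving a positive scalar from one factor to the other, we can write $\theta^{-1}\mathcal K_sD=aDb$ with $\|a\|,\|b\|\le1$.

Given $D_0,\dots,D_{N-1}$, put $D_N=0$ and $\widetilde D_i=\theta^{-i}D_i$. By (2.3),

$$\widetilde y_i:=\theta^{-i}y_i=\sum_{m=1}^i\theta^{-m}\mathcal G_{m-1}\widetilde D_{i-m}.$$

Let $w(s)$ be the sequence (4.1) formed from $a$, $b$ and $\widetilde D$. The positive scalars cancel in it. Its first sum is therefore holomorphic in $s$, and its second sum is holomorphic in $\bar s$. Cauchy's formula and (4.3) yield

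$$\widetilde y=-\frac1{2\pi}\int_0^{2\pi}s^{-1}w(s)\,d\phi,\qquad s=\kappa\sigma e^{\mathrm i\phi},$$

since the second sum contributes zero. Lemma 4.2 now gives

$$|||\widetilde y|||_q\le\frac{h_q}{\kappa\sigma}|||\widetilde D|||_q.$$

A matrix $D$ with $p$ columns satisfies $\|D\|\le\|D\|_{S_q}\le p^{1/q}\|D\|$. Moreover $\rho\le\beta<\theta<1$. Thus part 1 of Proposition 2.2 applies with $\Gamma=h_qp^{1/q}/(\kappa\sigma)$.

It remains to choose $q$. Put $\ell=\log_2(2p)$. If $p\ge2$, let $q$ be the power of two in $(\ell/2,\ell]$. The convex function $x2^{1/x}$ equals $2$ at $x=\frac12$ and at $x=1$, so $qp^{1/q}\le q2^{\ell/q}\le2\ell$. If $p=1$, the bound $qp^{1/q}\le2\ell$ holds with $q=2$. In both cases $h_qp^{1/q}<4\ell$, which means $\delta\Gamma<1$. □

We evaluate $\sigma$ for two classes. The second contains nonnormal and defective matrices, and its bound does not involve the gap.

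**Corollary 4.4.**

1. *If $L$ and $T$ are normal, then $\delta_2\ge\delta_F/(8\log_2(2p))$.*
2. *Let $c>0$ and $0\le\alpha<\pi/2$. If the numerical ranges of $c^{-1}T-I$ and $cL^{-1}-I$ lie in the sector $\{z:\operatorname{Re}z\ge|z|\cos\alpha\}$, then*
$$\delta_2\ge\frac{\cos\alpha}{8c\log_2(2p)}.$$

*Proof.* 1) Here $\beta=\rho$. Let $k\le p<j$. We have $|\lambda_j^{-1}-s|<|\lambda_k^{-1}-s|$ whenever $|s|$ is less than the distance from zero to the perpendicular bisector of $\lambda_j^{-1}$ and $\lambda_k^{-1}$. That distance is

$$\frac{|\lambda_k|^{-2}-|\lambda_j|^{-2}}{2|\lambda_k^{-1}-\lambda_j^{-1}|}=\frac{|\lambda_j|+|\lambda_k|}{2|\lambda_j|}\cdot\frac{|\lambda_j|-|\lambda_k|}{|\lambda_k||\lambda_j-\lambda_k|}\ge\frac{\delta_F}2.$$

Hence Theorem 4.3 applies with $\sigma=\delta_F/2$.

2) By scaling, assume $c=1$. Let $|s|<\frac12\cos\alpha$. Then $\omega=-s/(1-s)$ satisfies $|\omega|\le\cos\alpha$. For any $x$ and $y=(T-I)x$,

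$$\|x+\omega y\|^2\le\|x\|^2+2\operatorname{Re}x^*y+\|y\|^2=\|Tx\|^2.$$

Since $(T^{-1}-sI)Tx=(1-s)(x+\omega y)$, it follows that $\|T^{-1}-sI\|\le|1-s|$.

Next, $|\arg(1-s)|\le\pi/2-\alpha$, so $(L^{-1}-I)/(1-s)$ has its numerical range in the closed right half-plane. Therefore $\|(L^{-1}-sI)^{-1}\|\le1/|1-s|$, and (4.2) holds.

Finally, $\|Tx\|^2\ge\|x\|^2+\|(T-I)x\|^2$ shows that $\|T^{-1}\|<1$ unless $1$ is an eigenvalue of $T$. The same argument applies to $L^{-1}$. By (2.1), $1$ is not an eigenvalue of both, so $\beta<1$. □

The logarithm cannot be removed, even when all the wanted eigenvalues coincide. Let $\operatorname{triu}(D)$ be the upper triangular part of $D$, and put

$$K_p=\max\{\|\operatorname{triu}(D)\|:\ D\in\mathbb C^{p\times p},\ \|D\|\le1\}.$$

**Theorem 4.5.** *For block size $p$, let $\Lambda_p$ be the supremum of $\delta_F/\delta_2$ over the Hermitian positive definite matrices satisfying (2.1), or over the normal ones. In either case*

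$$\pi^{-1}\ln p\le K_p\le\Lambda_p\le8\log_2(2p).$$

*The inequality $K_p\le\Lambda_p$ already holds for matrices of order $2p$ with $L=I$.*

*Proof.* The last bound in the display is Corollary 4.4. For $K_p\le\Lambda_p$, let $0<\eta<1$ and take $A=\operatorname{diag}(I_p,T)$, with

$$T=\operatorname{diag}(\mu_j),\quad\mu_j=1+\eta^{2j},\qquad V=\operatorname{diag}(z_k),\quad z_k=\exp(\mathrm i\,\eta^{2k+1}),$$

for $1\le j,k\le p$. Then $\delta_F=1$. Given $D$ with $\|D\|\le1$, let $Z$ solve $TZV-Z=D$. Entry $(j,k)$ of $(T-I)Z$ is

$$\frac{\eta^{2j}}{\eta^{2j}+\mu_j(z_k-1)}\,D_{jk}.$$

As $\eta\to0$, the fraction tends to $1$ if $k\ge j$ and to $0$ if $k<j$. Hence $(T-I)Z\to\operatorname{triu}(D)$, and (2.4) gives $\Lambda_p\ge K_p$.

The first bound is classical [2, 15]. The Toeplitz matrix $D_{jk}=1/(\pi(k-j+\frac12))$ has a symbol of modulus one, so $\|D\|\le1$. Testing $\operatorname{triu}(D)$ on the vector of ones gives

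$$K_p\ge\frac1{\pi p}\sum_{d=0}^{p-1}\frac{p-d}{d+\frac12}\ge\frac1\pi\Big(\sum_{d=0}^{p-1}\frac1{d+\frac12}-1\Big)\ge\frac{\ln p}\pi.\qquad\square$$

Theorem 4.5 determines the order of $\Lambda_p$, but not its leading constant. Its upper bound is below $\sqrt p$ only when $p$ exceeds roughly $10^4$. For numerical purposes the estimate of Section 4.3 is more useful.

### 4.2. Use of tuned block-GMRES as inner solver

The errors used in Theorem 4.5 can be produced by the solver of [19]. That solver applies block-GMRES, from a zero initial guess, with the right preconditioner

$$\mathbf P_i=AX_iX_i^*+P(I-X_iX_i^*).$$

**Proposition 4.6.** *Let $\delta>1/K_p$. There is a Hermitian positive definite $A$ of order $2p$, with $\lambda_p=1<\lambda_{p+1}$, that has the following property. Every neighbourhood of $\mathcal V_1$ contains a start $\mathcal X_0$ such that, for some nonsingular $P$,*

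1. *every $\mathbf P_i$ is nonsingular;*
2. *block-GMRES meets (1.1) after exactly one step, for every $i$;*
3. *the largest angle between $\mathcal X_i$ and $\mathcal V_1$ is constant and positive.*

*Proof.* The proof of Theorem 4.5 supplies $A=\operatorname{diag}(I,T)$, a unitary $V$ without the eigenvalue $1$, and a matrix $\widehat Z$ such that

$$\|T\widehat ZV-\widehat Z\|<\delta\|(T-I)\widehat Z\|.$$

After a small perturbation, $\widehat Z$ is nonsingular. Let $\mathcal X_0$ be the graph of $Z=t\widehat Z$ for small $t>0$. Take $P=\operatorname{diag}(I,P_2)$, where

$$P_2=T+(Z-TZV)(V-I)^{-1}Z^{-1}(I+ZZ^*).$$

As $t\to0$, the matrix $P_2$ tends to $(I-T)\widehat Z(V-I)^{-1}\widehat Z^{-1}$, which is nonsingular. The matrices $P$ and $\mathbf P_0$ have the same limit, so both are nonsingular for small $t$.

The lower block of $(I-X_0X_0^*)\binom I{ZV}$ is $(I+ZZ^*)^{-1}Z(V-I)$. Since $\mathbf P_0=A+(P-A)(I-X_0X_0^*)$, the choice of $P_2$ gives

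$$\mathbf P_0\binom I{ZV}=\binom IZ.$$

The first step of block-GMRES therefore searches among the matrices $Y$ whose columns lie in the graph of $ZV$. Its residual is an orthogonal projection of $X_0$, so it also has the least spectral norm among these candidates. By part 2 of Proposition 2.1, this residual passes the test. For small $t$ the tolerance is below one. Hence the zero initial guess fails the test, $Y_0$ has full rank, and $\mathcal X_1$ is the graph of $ZV$.

The unitary matrix $U=\operatorname{diag}(V^*,I)$ commutes with $A$ and $P$, and $\mathcal X_1=U\mathcal X_0$. By induction, $\mathbf P_i=U^i\mathbf P_0U^{-i}$ and $\mathcal X_i=U^i\mathcal X_0$. Since $U\mathcal V_1=\mathcal V_1$, the angle never changes. □

The matrix $P$ here is constructed for the purpose and is not claimed to approximate $A$ well. The proposition shows that tuning and the test (1.1) alone do not ensure convergence. By contrast, the Frobenius test is safe on these matrices for every $\delta<1$ and every solver.

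### 4.3. Dependence on the gap

We now let the block size be arbitrary. With adjoints taken in the Frobenius inner product, define

$$\Gamma_\infty(A)=\sup_{\|u\|=\|v\|=1}\ \sum_{m\ge0}\|\mathcal G_m^*(uv^*)\|_{S_1}.$$

Let $A^{(d)}$ be the direct sum of $d$ copies of $A$, treated with block size $dp$. It has the same $g$ and the same $\delta_F$ as $A$.

**Proposition 4.7.** *We have $\delta_2(A)\ge1/\Gamma_\infty(A)$ and $\limsup_{d\to\infty}\delta_2(A^{(d)})\le1/\Gamma_\infty(A)$.*

*Proof.* For unit vectors $u,v$, put $\gamma_m=\|\mathcal G_m^*(uv^*)\|_{S_1}$. By trace duality, $\gamma_m$ is the maximum of $|u^*(\mathcal G_mD)v|$ over $\|D\|\le1$. Part 1 of Proposition 2.2 thus applies with $q=\infty$ and $\Gamma=\sup_{u,v}\sum_m\theta^{-m-1}\gamma_m$. Letting $\theta\uparrow1$ proves the first claim.

For the second claim, fix $u,v$. For $0\le m<d$, choose $D_{-1-m}$ of norm at most one with $u^*(\mathcal G_mD_{-1-m})v=\gamma_m$. Extend this sequence with period $d$. Then $r_i=\sum_{m\ge0}\mathcal G_mD_{i-1-m}$ is a $d$-periodic solution of (2.2), and

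$$\|r_0\|\ge\sum_{m<d}\gamma_m-\sum_{m\ge d}\gamma_m.$$

The matrices $\operatorname{diag}(r_{i+1},\dots,r_{i+d})$ and $\operatorname{diag}(D_{i+1},\dots,D_{i+d})$ solve (2.2) for $A^{(d)}$. The former have constant norm, at least $\|r_0\|$, and the latter have norm at most one. Apply part 2 of Proposition 2.2, let $d\to\infty$, and take the supremum over $u,v$. □

**Theorem 4.8.** *If $L$ and $T$ are normal, then for every block size*

$$1\le\frac{\delta_F}{\delta_2}\le\sqrt{\frac{5+\ln(1/g)}2}+\frac{\sqrt2}e.\tag{4.4}$$

*The supremum of $\delta_F/\delta_2$ over all Hermitian positive definite matrices with gap $g$, and all block sizes, is*

$$(1+o(1))\sqrt{\tfrac12\ln(1/g)}\qquad\text{as }g\to0.$$

*The same holds for the supremum over normal matrices.*

*Proof. Upper bound.* The first inequality in (4.4) is part of (3.2). For the second, take $L$ and $T$ diagonal. The map $\mathcal G_m$ multiplies the entry belonging to the pair $\lambda_j,\lambda_k$ by $(\lambda_k/\lambda_j)^{m+1}(\lambda_j-\lambda_k)$. By (3.2), this factor has modulus at most $(1-\tau)\tau^m/\delta_F$, where $\tau=|\lambda_k/\lambda_j|\le\rho$.

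For unit $u,v$, put $\varphi_m=\delta_F\|\mathcal G_m^*(uv^*)\|_F$. From

$$\sum_{m\ge0}(4m+1)(1-\tau)^2\tau^{2m}=\frac{1+3\tau^2}{(1+\tau)^2}\le1$$

we get $\sum_m(4m+1)\varphi_m^2\le1$. With $N=\lceil1/g\rceil$, the Cauchy–Schwarz inequality gives

$$\sum_{m<N}\varphi_m\le\Big(\sum_{m<N}\frac1{4m+1}\Big)^{1/2}\le\frac12\sqrt{5+\ln(1/g)}.$$

For $m\ge N$, the function $(1-\tau)\tau^m$ increases on $[0,\rho]$. Hence $\sum_{m\ge N}\varphi_m\le\rho^N\le1/e$.

Since

$$\mathcal G_mD=T^{-m}DL^{m+1}-T^{-m-1}DL^{m+2},\tag{4.5}$$

the matrix $\mathcal G_m^*(uv^*)$ has rank at most two. Its $S_1$ norm is therefore at most $\sqrt2$ times its Frobenius norm. Proposition 4.7 now yields (4.4).

*Lower bound.* Define $J$ by $\exp(-2e^{-J})=1-g$, so that $J=\ln(1/g)+O(1)$. Take

$$A=\operatorname{diag}(L,L^{-1}),\qquad L=\operatorname{diag}(e^{-x_1},\dots,e^{-x_p}),\qquad e^{-J}=x_1\le\dots\le x_p\le1.$$

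This matrix is positive definite, has gap $g$, and satisfies $\delta_F\ge1$. By Proposition 4.7, it suffices to choose the $x_k$ so that $\Gamma_\infty(A)\ge(1-o(1))\sqrt{J/2}$.

For a real unit vector $u$, write

$$f(t)=u^*L^tu=\int e^{-tx}\,d\mu(x),$$

where $\mu$ gives the mass $u_k^2$ to $x_k$. Put $v=L^{-1}u/\sqrt{f(-2)}$ and $w_m=L^mu$. By (4.5),

$$\mathcal G_m^*(uv^*)=f(-2)^{-1/2}\,(w_mw_m^*-w_{m+1}w_{m+1}^*).$$

For real vectors, $\|ww^*-w'w'^*\|_{S_1}=\|w-w'\|\,\|w+w'\|$. With $t=2m+1$,

$$\|w_m\mp w_{m+1}\|^2=\int e^{-tx}(e^{x/2}\mp e^{-x/2})^2\,d\mu(x).$$

These two integrals are at least $f''(t)$ and $4f(t)$, respectively. Thus

$$\Gamma_\infty(A)\ge\frac{2}{\sqrt{f(-2)}}\sum_{t=1,3,5,\dots}\sqrt{f(t)f''(t)}.\tag{4.6}$$

We shall keep finitely many terms of this sum. They depend continuously on $\mu$ in the weak topology, and $p$ is arbitrary. We may therefore evaluate them for any probability measure on $[e^{-J},1]$, with an arbitrarily small loss. Choose the distribution function

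$$F(x)=\sqrt{1+\frac{\ln x}{J}},\qquad F'(x)=\frac1{2JxF(x)}.$$

Fix $M>1$, and let $M\le t\le e^{(1-1/M)J}$. For large $J$, the interval $[1/(Mt),M/t]$ lies in $[e^{-J},1]$, and

$$f(t)\ge e^{-1/M}F\Big(\frac1{Mt}\Big),\qquad f''(t)\ge\frac1{2Jt^2F(M/t)}\int_{1/M}^Mye^{-y}\,dy.$$

Because $F(M/t)^2\ge1/M$, we also have

$$\frac{F(1/(Mt))^2}{F(M/t)^2}\ge1-\frac{2M\ln M}J.$$

So, uniformly in this range of $t$ as $J\to\infty$,

$$f(t)f''(t)\ge\frac{c_M-o(1)}{2Jt^2},\qquad c_M=e^{-1/M}\int_{1/M}^Mye^{-y}\,dy.$$

The sum of $2/t$ over the odd integers in the range is $(1-1/M)J+O(1)$. Furthermore,

$$f(-2)\le e^{2/M}+e^2\big(1-F(1/M)\big)=e^{2/M}+o(1).$$

Substitution in (4.6) gives

$$\Gamma_\infty(A)\ge\Big(e^{-1/M}(1-1/M)\sqrt{c_M}-o(1)\Big)\sqrt{J/2}.$$

The constant tends to one as $M\to\infty$, which completes the proof. □

The right-hand side of (4.4) is less than $5$ when $g\ge10^{-15}$. Together with Corollary 3.2, this proves the rule $\delta\le1/(5\lambda_p)$ stated in the introduction for positive definite matrices.

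## 5. Examples

The numbers below are evaluated from closed formulas.

**Example 1.** The two thresholds already differ for a small real matrix with a wide gap. Let $A=\operatorname{diag}(1,1,2,19)$ and $p=2$, so that $g=\frac12$ and $\delta_F=1$. Take

$$V=\begin{pmatrix}-1&0\\0&1\end{pmatrix},\qquad Z=\begin{pmatrix}-1&4\\1/5&1/6\end{pmatrix}.$$

Then

$$TZV-Z=\begin{pmatrix}3&4\\-4&3\end{pmatrix},\qquad(T-I)Z=\begin{pmatrix}-1&4\\18/5&3\end{pmatrix}.$$

The spectral norms are $5$ and approximately $5.314$, so (2.4) gives $\delta_2<0.942$. With $\delta=0.95$, every run under the Frobenius test that starts near $\mathcal V_1$ converges. Under the spectral test, there are runs of period two arbitrarily close to $\mathcal V_1$.

**Example 2.** Let $A$ be the five-point discretization of $-\Delta$ on the unit square, with Dirichlet conditions and mesh width $1/46$. Take $p=6$. Then

$$n=2025,\qquad\lambda_6\approx98.4,\qquad\lambda_7\approx127.9,\qquad\lambda_n-\lambda_1\approx1.69\times10^4.$$

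The estimate of [19, Theorem 3.1] guarantees contraction for $\delta$ up to about $1.8\times10^{-5}$, and this value tends to zero under mesh refinement. Corollary 3.2 and Theorem 4.8 give

$$4.3\times10^{-3}<\delta_2\le\delta_F\approx1.02\times10^{-2}.$$

Both of these bounds have positive limits as the mesh is refined.
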